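# A WIENER CRITERION FOR THE OPTIMALITY SYSTEM OF SEMILINEAR ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for the equation $-\Delta y+a(x,y)=u$ are studied in dimensions two and three. The control is a measure on a relatively closed set $\omega$ and is penalized by its total variation. The nonlinearity is $C^1$ and nondecreasing in $y$, with integrable bounds for bounded $y$, but no growth condition is imposed. The first order optimality system of Casas and Kunisch is shown to hold for all such nonlinearities and all $L^2$ targets if and only if $\omega$ is thin at none of its points. At any thin point an example with smooth nonlinearity and target is constructed in which every control has a state and the unique global minimizer violates the system. The exact growth of $\partial_y a$ that guarantees the system for all $\omega$ is also found. In dimension three the system can fail for a bounded nonlinearity with $\partial_y a\le y^2$. Finally, the adjoint state can be discontinuous even if $\omega$ is the whole domain and the target lies in every $L^q$, $q<\infty$.

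**Key words.** measure controls, semilinear elliptic equation, optimality conditions, supercritical nonlinearity, thin sets, counterexamples

**AMS subject classifications.** 49K20, 35J61, 31B15, 35R06

## 1. Introduction

We consider the control problem

$$\text{(P)}\qquad \min_{u\in\mathcal U}\ J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|, \tag{1.1}$$

in which the state $y$ is determined by

$$-\Delta y+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.2}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, $\alpha>0$, and $y_d\in L^2(\Omega)$. The set $\omega\subset\Omega$ is nonempty and relatively closed, $\mathcal M(\omega)$ is the space of finite signed Borel measures concentrated on $\omega$, and $\|u\|$ is the total variation. The set $\mathcal U$ consists of those $u\in\mathcal M(\omega)$ for which (1.2) has a solution. The optimality system for a local solution $\bar u$ with state $\bar y$ reads

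$$-\Delta\bar\varphi+\partial_ya(x,\bar y)\bar\varphi=\bar y-y_d\ \text{ in }\Omega,\qquad \bar\varphi=0\ \text{ on }\Gamma, \tag{1.3}$$

$$|\bar\varphi|\le\alpha\ \text{ on }\omega, \tag{1.4}$$

$$\bar\varphi=-\alpha\ \text{ on }\operatorname{supp}\bar u^+,\qquad \bar\varphi=\alpha\ \text{ on }\operatorname{supp}\bar u^-. \tag{1.5}$$

The sparsity of optimal controls is read off from (1.5). Our aim is to determine the range of validity of this system.

For linear equations we refer to [4, 6, 15]. Casas and Kunisch [5] obtained (1.3)–(1.5) for monotone nonlinearities in two situations. In the first, $\omega$ is arbitrary and $\partial_ya$ grows at most like $|y|^r$, with $r<2$ if $n=3$ and $r<\infty$ if $n=2$. In the second, the growth is unrestricted, but $\omega=\Omega$ and $y_d\in L^\infty(\Omega)$, so that one can work with bounded states. They point out in [5, Remark 5.3] that their proof of boundedness breaks down for $\omega\ne\Omega$.

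Ponce and Wilmet [16] later proved existence of optimal controls for $\omega=\Omega$, unbounded targets, and arbitrary monotone $a=a(y)$, without deriving an optimality system. For Dirac masses at prescribed points, optimality conditions were obtained in [14] under polynomial growth and in [10, 11] for $a(y)=e^y-1$ in the plane. We know of no earlier optimality system for general measures that allows both arbitrary growth and unbounded states.

It turns out that growth conditions can be traded for a geometric condition on $\omega$. Call $\omega$ *regular* if it is not thin at any of its points, that is, if Wiener's series diverges at each of them. Examples are $\Omega$ itself, closures of Lipschitz subdomains, Lipschitz hypersurfaces, and nondegenerate continua in the plane. A set with an isolated point is not regular, and neither is Lebesgue's spine in $\mathbb R^3$. For nonlinearities satisfying the local assumption (A1) below, we prove the following.

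* If $\omega$ is regular, then every local solution satisfies (1.3)–(1.5). If $\omega$ is not regular, then the system fails at the unique global solution for some smooth $a(x,y)$ and $y_d$, although $\mathcal U=\mathcal M(\omega)$.
* Let $h$ be continuous and nondecreasing. The bound $\partial_ya(x,s)\le h(|s|)$ guarantees the system for all $\omega$ if and only if $\int^\infty h(s)s^{-3}ds<\infty$ for $n=3$, or $\int^\infty h(s)e^{-\lambda s}ds<\infty$ for all $\lambda>0$ for $n=2$. In particular, the restriction $r<2$ of [5] cannot be relaxed to $r\le2$.
* For regular $\omega$, the adjoint state is continuous if $a$ is $|y|^{p-1}y$ with $p>1$, $e^y-1$, or $\sinh y$. For general $a$ it can be discontinuous, even when $\omega=\Omega$.

The plan is as follows. Section 2 treats the state equation and identifies variations that remain in $\mathcal U$. Necessary conditions are proved in section 3, without using differentiability of the control-to-state mapping. Section 4 covers two cases in which the adjoint state is continuous. The counterexamples and the two characterizations are in section 5, and the discontinuous adjoint state is constructed in section 6. Second order conditions are not considered.

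## 2. The state equation and existence of optimal controls

The following assumption is in force throughout.

**(A1)** The function $a:\Omega\times\mathbb R\to\mathbb R$ is Carathéodory and of class $C^1$ in the second variable, $a(\cdot,0)\in L^1(\Omega)$, and for every $M>0$ there is $\kappa_M\in L^1(\Omega)$ such that

$$0\le\partial_ya(x,s)\le\kappa_M(x)\qquad\text{for a.a. }x\in\Omega\text{ and all }|s|\le M.$$

Let $\mathcal G$ be the Green function of $-\Delta$ in $\Omega$ and write $G\mu(x)=\int\mathcal G(x,\xi)\,d\mu(\xi)$. Integrable functions are regarded as measures. With $d=\operatorname{diam}\Omega$ we have

$$0\le\mathcal G(x,\xi)\le\gamma(|x-\xi|),\qquad \gamma(r)=\begin{cases}\frac1{2\pi}\big(1+\log\frac dr\big)&\text{if }n=2,\\[2pt] \frac1{4\pi r}&\text{if }n=3.\end{cases}$$

We also write $\gamma$ for the function $x\mapsto\gamma(|x|)$, and $B_r$ for the ball of radius $r$ about the origin. The operator $G:L^2(\Omega)\to C_0(\Omega)$ is compact. By duality, $\mu_k\overset*\rightharpoonup\mu$ in $\mathcal M(\Omega)$ implies $G\mu_k\to G\mu$ in $L^2(\Omega)$.

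We use [1] for classical potential theory. A superharmonic function equals, at each point, the limit of its means over small balls. Hence inequalities between such functions hold everywhere if they hold a.e. Also, every subharmonic minorant of a potential $G\mu$, $\mu\ge0$, is nonpositive.

A function $y$ solves (1.2) if $a(\cdot,y)\in L^1(\Omega)$ and $y=G[u-a(\cdot,y)]$ a.e. This is equivalent to the definition in [5]. For a bounded nonlinearity, Schauder's theorem in $L^2(\Omega)$ gives a solution for every measure. In general a solution need not exist [2, 17]. We denote truncation at $\pm k$ by $T_k$.

The first lemma collects known forms of Kato's inequality; compare [3].

**Lemma 2.1.** *Let $z=G[\mu-g]$ with $\mu\in\mathcal M(\Omega)$ and $g\in L^1(\Omega)$.*

(i) *If $\Theta\in C^2(\mathbb R)$ is convex and $0\le\Theta'\le1$, then $-\Delta\Theta(z)+\Theta'(z)g\le\mu^+$ in $\mathcal D'(\Omega)$.*

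(ii) *If $gz\ge0$ and $g=0$ a.e. on $\{z=0\}$, then*

$$-\Delta z^\pm\le\mu^\pm,\qquad z^\pm+Gg^\pm\le G\mu^\pm\ \text{ a.e.},\qquad \|g\|_{L^1(\Omega)}\le\|\mu\|.$$

*Proof.* The mollifications satisfy $-\Delta\Theta(z_\varepsilon)\le(\mu^+)_\varepsilon-\Theta'(z_\varepsilon)g_\varepsilon$ locally, and (i) follows as $\varepsilon\to0$.

For (ii), let $\Theta(s)\to s^+$ with $\Theta'\to\chi_{(0,\infty)}$. This gives $-\Delta z^++g^+\le\mu^+$. Thus $z^++Gg^+-G\mu^+$ is subharmonic and bounded above by $G[|\mu|+2|g|]$, so it is nonpositive. The negative parts are treated alike, and therefore $G|g|\le G|\mu|$. Let $p_k\in H_0^1(\Omega)$ solve $-\Delta p_k=k(1-p_k)$. Then $0\le p_k\le1$ and $p_k\to1$ in $L^2(\Omega)$. Integrating $G|g|\le G|\mu|$ against $k(1-p_k)$ gives $\int|g|p_k\,dx\le\|\mu\|$, and we let $k\to\infty$. □

In particular, states are unique, and $|y_1-y_2|\le G|u_1-u_2|$ for $u_1,u_2\in\mathcal U$.

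The next lemma is a version of results on reduced limits from [9, 16], and its use for existence follows [16]. We include a proof because our nonlinearities depend on $x$ and vary along the sequence.

**Lemma 2.2.** *Let $y_k=G[u_k-g_k]$, where $\{g_k\}$ is bounded in $L^1(\Omega)$ and $u_k^\pm\overset*\rightharpoonup\mu_\pm$ in $\mathcal M(\Omega)$. Let $y_k\to y$ in $L^2(\Omega)$ and a.e., and let $g_k\to g$ a.e. Assume that for every $M$ there is $0\le h_M\in L^1(\Omega)$ with*

$$g_k\ge-h_M\ \text{ on }\{y_k\ge-M\},\qquad g_k\le h_M\ \text{ on }\{y_k\le M\}.$$

*Then $g\in L^1(\Omega)$ and $y=G[u-g]$ for a measure $u$ with $-\mu_-\le u\le\mu_+$.*

*Proof.* Fatou's lemma gives $g\in L^1(\Omega)$. Along a subsequence $u_k-g_k\overset*\rightharpoonup\sigma$, so $y=G\sigma$. Put $u=\sigma+g$.

For $M\ge1$ choose $\Theta_M$ as in Lemma 2.1(i), with $\Theta_M(s)=s$ for $s\ge1-M$ and $\Theta_M'(s)=0$ for $s\le-M$. Then $\Theta_M'(y_k)g_k\ge-h_M$. Lemma 2.1(i) and Fatou's lemma yield

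$$-\Delta\Theta_M(y)+\Theta_M'(y)g\le\mu_+.$$

Letting $M\to\infty$, we get $u\le\mu_+$. The lower bound follows by changing signs. □

**Theorem 2.3.** *Under (A1), $0\in\mathcal U$ and (P) has a global solution.*

*Proof.* Solve $y_k=G[-g_k]$ with $g_k=a(\cdot,0)+T_k(a(\cdot,y_k)-a(\cdot,0))$. By Lemma 2.1, $\{g_k\}$ is bounded in $L^1(\Omega)$, so a subsequence of $\{y_k\}$ converges in $L^2(\Omega)$ and a.e. Lemma 2.2, with $u_k=0$ and $h_M=|a(\cdot,0)|+M\kappa_M$, shows that the limit is a state for $u=0$.

Now let $\{u_k\}$ be a minimizing sequence with states $y_k$. It is bounded, and by Lemma 2.1 so is $\{a(\cdot,y_k)\}$ in $L^1(\Omega)$. Lemma 2.2 applies to a subsequence. The measures $\mu_\pm$ are concentrated on $\omega$, so the limit $y$ is the state of some $u\in\mathcal U$ with $\|u\|\le\|\mu_+\|+\|\mu_-\|\le\liminf\|u_k\|$. This $u$ is optimal. □

The following observation takes the place of a growth condition.

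**Lemma 2.4.** *Let $0\le\mu\in\mathcal M(\Omega)$, and let $\rho_k\ge0$ be measurable functions with $G\rho_k\le C$ in $\Omega$. If for every $M$ the $\rho_k$ have a common integrable majorant on $\{G\mu\le M\}$, then $\{\rho_k\}$ is equi-integrable.*

*Proof.* By Fubini's theorem, $M\int_{\{G\mu>M\}}\rho_k\,dx\le\int G\rho_k\,d\mu\le C\|\mu\|$. □

We need two kinds of variations. For nonlinearities independent of $x$, related properties of $\mathcal U$ appear in [3].

**Lemma 2.5.** *Let $\bar u\in\mathcal U$ and $0\le\nu\in\mathcal M(\omega)$. Then $\bar u-\nu\in\mathcal U$ in each of the following cases:*

(i) *$G\nu$ is bounded;*

(ii) *$\nu\le\bar u^+$, and $\nu$ is concentrated on a compact set $K\subset\omega$ with $\bar u^-(K)=0$.*

*Proof.* Let $\bar y$ be the state of $\bar u$. Put $b(x,z)=a(x,\bar y(x)+z)-a(x,\bar y(x))$ and

$$\mu=|\bar u|+|a(\cdot,\bar y)|+\nu. \tag{2.1}$$

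Solve $z_k=G[-\nu-b_k]$ with $b_k=T_k\,b(\cdot,z_k)$. Lemma 2.1 gives

$$z_k\le0,\qquad b_k\le0,\qquad |z_k|+G|b_k|\le G\nu,\qquad \|b_k\|_{L^1(\Omega)}\le\|\nu\|.$$

Hence $|\bar y|+|z_k|\le G\mu$, and $|b_k|\le M\kappa_M$ on $\{G\mu\le M\}$. Along a subsequence, $z_k\to z$ in $L^2(\Omega)$ and a.e., and $b_k\overset*\rightharpoonup b(\cdot,z)-\tau$. Fatou's lemma shows that $b(\cdot,z)\in L^1(\Omega)$ and $\tau\ge0$. Thus $\bar y+z$ solves (1.2) with right-hand side $\bar u-\nu+\tau$, and it remains to prove $\tau=0$.

In case (i) this follows from Lemma 2.4 and Vitali's theorem.

In case (ii), let $D\subset\Omega\setminus K$ be compact and let $2\delta=\operatorname{dist}(D,K)$. Every point has distance at least $\delta$ from $K$ or from $D$. In either case $G[\chi_D|b_k|]\le\gamma(\delta)\|\nu\|$ at that point. By Lemma 2.4, $b_k\to b(\cdot,z)$ in $L^1(D)$, so $\tau$ is concentrated on $K$. Now apply Lemma 2.2 with $y_k=\bar y+z_k$, $u_k=\bar u-\nu$, and $g_k=a(\cdot,\bar y)+b_k$. This is allowed because $a(\cdot,y_k)\le g_k\le a(\cdot,\bar y)$. We obtain

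$$\bar u-\nu+\tau\le(\bar u-\nu)^+=\bar u^+-\nu.$$

Therefore $0\le\tau\le\bar u^-$, and $\bar u^-(K)=0$ gives $\tau=0$. □

## 3. Necessary optimality conditions without growth restrictions

The coefficient in (1.3) is not known to be locally integrable, so the equation requires some care. Let $V\ge0$ be measurable and $f\in L^2(\Omega)$. We say that $\varphi$ solves

$$-\Delta\varphi+V\varphi=f\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\Gamma \tag{3.1}$$

if $V\varphi\in L^1(\Omega)$ and $\varphi=G[f-V\varphi]$. By Lemma 2.1 there is at most one solution, and

$$|\varphi|+G[V|\varphi|]\le G|f|\in C_0(\Omega). \tag{3.2}$$

Thus the integral $G[f-V\varphi](x)$ converges absolutely at every $x\in\Omega$. *We always use this representative of $\varphi$*, as is done for Schrödinger equations in [8, 12].

Every point is a Lebesgue point of a bounded superharmonic function, by lower semicontinuity and convergence of the means. The same is therefore true of $\varphi$, and (3.2) holds everywhere. Since $-\Delta\varphi^\pm\le f^\pm$, it follows that

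$$\varphi^\pm-Gf^\pm\ \text{ are subharmonic, and }\varphi^\pm\text{ are upper semicontinuous.} \tag{3.3}$$

Moreover, (3.2) and Fubini's theorem give

$$\int\varphi\,d\sigma=\int_\Omega(f-V\varphi)\,G\sigma\,dx\qquad\forall\sigma\in\mathcal M(\Omega). \tag{3.4}$$

**Proposition 3.1.** *Let $0\le\mu\in\mathcal M(\Omega)$, and let $\mathcal V_\mu$ be the set of measurable $V\ge0$ such that $V\le\kappa_M$ a.e. on $\{G\mu\le M\}$ for every $M$.*

(i) *For $V\in\mathcal V_\mu$ and $f\in L^2(\Omega)$, (3.1) has a unique solution, and it belongs to $H_0^1(\Omega)\cap L^\infty(\Omega)$.*

(ii) *If $V_k\in\mathcal V_\mu$, $V_k\to V$ a.e., and $f_k\to f$ in $L^2(\Omega)$, then the solutions satisfy $V_k\varphi_k\to V\varphi$ in $L^1(\Omega)$ and*

$$\limsup_{k\to\infty}\varphi_k^\pm(x)\le\varphi^\pm(x)\qquad\forall x\in\Omega. \tag{3.5}$$

*Proof.* Consider a sequence as in (ii) for which the solutions $\varphi_k$ exist. By Lemma 2.1, $\{V_k\varphi_k\}$ is bounded in $L^1(\Omega)$, so a subsequence of $\{\varphi_k\}$ converges in $L^2(\Omega)$ and a.e. to some $\varphi$. By (3.2) and Lemma 2.4, $\{V_k|\varphi_k|\}$ is equi-integrable. Hence $V_k\varphi_k\to V\varphi$ in $L^1(\Omega)$, and $\varphi$ solves (3.1). By uniqueness the whole sequence converges.

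For $V_k=T_kV$ and $f_k=f$, the variational solutions $\varphi_k$ exist and are bounded in $H_0^1(\Omega)$. This proves (i), and with it the first part of (ii). Finally, (3.3) gives, for small $r$,

$$\varphi_k^\pm(x)\le Gf_k^\pm(x)+\frac1{|B_r|}\int_{B_r(x)}(\varphi_k^\pm-Gf_k^\pm)\,d\xi.$$

Letting $k\to\infty$ and then $r\to0$ proves (3.5). □

For $\bar u\in\mathcal U$ we have $|\bar y|\le G[|\bar u|+|a(\cdot,\bar y)|]$. Therefore (1.3) has a unique solution $\bar\varphi$, which we call the adjoint state.

A set $E$ is *thin* at $x_0$ if either $x_0$ is not a limit point of $E$, or there is a superharmonic function $v$ near $x_0$ with

$$v(x_0)<\liminf_{x\to x_0,\ x\in E\setminus\{x_0\}}v(x).$$

We use the following facts [1, Chapters 5 and 7]. A polar set is thin at every point. The union of two sets that are thin at $x_0$ is thin at $x_0$. A countable union of polar sets is polar. A nonpolar compact subset of $\Omega$ carries a nonzero measure $\nu\ge0$ with $G\nu$ bounded.

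Local optimality is understood in $\mathcal U$ with respect to the total variation norm. This includes local optimality with respect to any weaker norm.

**Theorem 3.2.** *Assume (A1) and let $\bar u$ be a local solution of (P). Then*

$$\bar\varphi\le-\alpha\ \text{ on }\operatorname{supp}\bar u^+,\qquad\bar\varphi\ge\alpha\ \text{ on }\operatorname{supp}\bar u^-, \tag{3.6}$$

$$|\bar\varphi(x)|\le\alpha\ \text{ at every }x\in\omega\text{ at which }\omega\text{ is not thin}. \tag{3.7}$$

*The two supports are disjoint compact subsets of $\Omega$. If $\omega$ is regular, then (1.3)–(1.5) hold.*

*Proof.* The assumptions are invariant under the substitution of $(-u,-y,-y_d,-a(x,-s))$ for $(u,y,y_d,a(x,s))$. It therefore suffices to prove the two upper bounds for $\bar\varphi$.

Let $\nu$ be as in Lemma 2.5 and $\mu$ as in (2.1). For $0<t\le1$ the control $\bar u-t\nu$ has a state $\bar y+z_t$, and $|z_t|\le tG\nu$. Put

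$$V_t=\int_0^1\partial_ya(\cdot,\bar y+\lambda z_t)\,d\lambda,\qquad f_t=\bar y-y_d+\tfrac12z_t.$$

Then $V_t\in\mathcal V_\mu$ and $z_t=G[-t\nu-V_tz_t]$. As $t\to0$, we have $V_t\to\partial_ya(\cdot,\bar y)$ a.e. and $f_t\to f:=\bar y-y_d$ in $L^2(\Omega)$.

Let $\varphi_t$ solve (3.1) with data $V_t,f_t$. The tracking term changes by $\int f_tz_t\,dx$. By (3.4) with $\sigma=-t\nu-V_tz_t$, this equals $-t\int\varphi_t\,d\nu$. Local optimality thus gives, for small $t$,

$$\int\varphi_t\,d\nu\le\alpha\,\frac{\|\bar u-t\nu\|-\|\bar u\|}{t}. \tag{3.8}$$

First let $\nu$ be the restriction of $\bar u^+$ to a compact set $K\subset\omega$ with $\bar u^-(K)=0$. The right-hand side of (3.8) is $-\alpha\|\nu\|$, so $\int\varphi_t^-\,d\nu\ge\alpha\|\nu\|$. The functions $\varphi_t$ are uniformly bounded. By (3.5) and Fatou's lemma,

$$\int_K(\bar\varphi^--\alpha)\,d\bar u^+\ge0.$$

The Hahn decomposition and inner regularity imply that $\bar\varphi^-\ge\alpha$ holds $\bar u^+$-a.e. By (3.2) and (3.3), the set $\{\bar\varphi^-\ge\alpha\}$ is compact in $\Omega$. It therefore contains $\operatorname{supp}\bar u^+$. This proves (3.6) and the assertion on the supports.

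Next let $G\nu$ be bounded. By (3.4) and Proposition 3.1(ii), $\int\varphi_t\,d\nu\to\int\bar\varphi\,d\nu$. Hence (3.8) gives $\int\bar\varphi\,d\nu\le\alpha\|\nu\|$. Consequently the compact sets $\{x\in\omega:\bar\varphi(x)\ge\alpha+1/j\}$ are polar, and so is their union $N$.

Suppose that $x_0\in\omega$ and $\bar\varphi(x_0)>\alpha$. The superharmonic function $Gf^+-\bar\varphi^+$ shows that $\{\bar\varphi\le\alpha\}$ is thin at $x_0$. Since $\omega\subset N\cup\{\bar\varphi\le\alpha\}$, the set $\omega$ is thin at $x_0$. This proves (3.7). □

## 4. Two cases with a continuous adjoint state

For irregular $\omega$ the optimality system can be recovered from a growth condition. Let $h:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and consider the condition

$$\int_1^\infty\frac{h(s)}{s^3}\,ds<\infty\ \text{ if }n=3,\qquad\int_1^\infty h(s)e^{-\lambda s}\,ds<\infty\ \ \forall\lambda>0\ \text{ if }n=2. \tag{4.1}$$

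For a primitive of $h$, this is the classical condition for solvability with arbitrary measures [2, 17]. The substitution $s=m\gamma(r)$ shows that it is equivalent to

$$\int_{B_d}h(m\gamma)\,\gamma\,dx<\infty\qquad\forall m>0. \tag{4.2}$$

**(A2)** We have $\partial_ya(x,s)\le\kappa(x)+h(|s|)$, where $0\le\kappa\in L^q(\Omega)$ for some $q>n/2$ and $h$ satisfies (4.1).

**Theorem 4.1.** *Under (A1) and (A2), and for arbitrary $\omega$, every local solution of (P) satisfies (1.3)–(1.5) with $\bar\varphi\in C_0(\Omega)$.*

*Proof.* Let $0\le\mu\in\mathcal M(\Omega)$ and $m=\frac32\|\mu\|$. If $D\subset\Omega$ is measurable and $|D|=|B_r|$, then $r\le d$ and

$$\int_DG\mu\,dx\le\|\mu\|\int_{B_r}\gamma\,dx\le m\gamma(r)|B_r|.$$

So the symmetric decreasing rearrangement of $G\mu$ is at most $m\gamma$. The Hardy–Littlewood inequality yields

$$\int_D\mathcal G(x,\xi)\,h(G\mu(\xi))\,d\xi\le\int_{B_r}h(m\gamma)\,\gamma\,d\xi\qquad\forall x\in\Omega.$$

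Put $H=\kappa+h(G\mu)$. By (4.2) and Hölder's inequality, $GH$ is bounded and $G[H\chi_{\{H>k\}}]\to0$ uniformly as $k\to\infty$. Hence $Gg\in C_0(\Omega)$ whenever $|g|\le CH$.

Fix $x_0\in\omega$, and take $\nu=\delta_{x_0}$ and $\mu$ as in (2.1). Then $|\partial_ya(\cdot,\bar y)\bar\varphi|\le CH$, so $\bar\varphi\in C_0(\Omega)$. In the proof of Lemma 2.5, applied to $t\nu$ with $0<t\le 1$, we now have $|b_k|\le H\,G\nu\in L^1(\Omega)$. Therefore $\tau=0$ and $\bar u-t\nu\in\mathcal U$, and (3.8) gives $\varphi_t(x_0)\le\alpha$. Since $|V_t\varphi_t|\le CH$, dominated convergence shows that $\varphi_t(x_0)\to\bar\varphi(x_0)$. By symmetry (1.4) holds, and (3.6) gives (1.5). □

For regular $\omega$, continuity also holds for the standard nonlinearities that violate (A2).

**Theorem 4.2.** *Let $\omega$ be regular and let $a(s)$ be $|s|^{p-1}s$ with $p>1$, $e^s-1$, or $\sinh s$. Then every local solution of (P) satisfies (1.3)–(1.5) with $\bar\varphi\in C_0(\Omega)$.*

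*Proof.* Only continuity remains to be shown. Let $S=\operatorname{supp}\bar u$. By Lemma 2.1, $\bar y^\pm$ are subharmonic in $\Omega\setminus S$, so $\bar y$ is locally bounded and of class $C^2$ there. The Keller–Osserman estimate [7, 13] gives

$$a'(\bar y(x))\le Cr^{-2}\qquad\text{if }\overline{B_r(x)}\subset\Omega\setminus S,\ r\le1. \tag{4.3}$$

Indeed, one compares with the supersolution $K\big(r/(r^2-|\xi-x|^2)\big)^{2/(p-1)}$ in the first case and $\log\big(Kr^2/(r^2-|\xi-x|^2)^2\big)$ in the other two, with $K$ large. For odd $a$ the comparison is also applied to $-\bar y$. Hence $\bar\varphi$ is continuous in $\Omega\setminus S$, and it tends to zero at $\Gamma$ by (3.2).

By (1.5), $\bar\varphi$ is constant on each of the two disjoint compact supports. By symmetry it suffices to consider a sequence $x_k\to x_0\in\operatorname{supp}\bar u^-$ with $x_k\notin S$. Let $\xi_k\in S$ be nearest to $x_k$, and put $d_k=|x_k-\xi_k|$. For large $k$ we have $\bar\varphi(\xi_k)=\alpha$.

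Upper semicontinuity at $x_0$ gives $\bar\varphi^+\le\alpha+o(1)$ on $B_{2d_k}(\xi_k)$. By (3.3), the mean of $\bar\varphi^+$ over this ball is at least $\alpha-o(1)$. Therefore the functions $\Phi_k=\bar\varphi(x_k+d_k\,\cdot)$ satisfy $\Phi_k^+\to\alpha$ in $L^1(B_{1/2})$. They are uniformly bounded, and by (1.3) and (4.3) their Laplacians are bounded in $L^2(B_{1/2})$. So they are equicontinuous on $B_{1/4}$, and $\bar\varphi(x_k)=\Phi_k(0)\to\alpha$. □

## 5. Failure of the optimality system at thin points

We now show that neither regularity in Theorem 3.2 nor condition (4.1) in Theorem 4.1 can be weakened. The nonlinearities that we construct have the following property.

**(A3)** The function $a\in C^\infty(\Omega\times\mathbb R)$ is nondecreasing in the second variable and vanishes for $x$ outside a compact subset of $\Omega$.

This implies (A1), and also all the assumptions on $a$ made in [5, section 6].

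**Theorem 5.1.** *Let $\omega$ be thin at $x_0\in\omega$, let $\alpha>0$, and put $\theta=10^{-4}$. There exist $a$ satisfying (A3), $y_d\in C_c^\infty(\Omega)$, and $m>0$ such that $\mathcal U=\mathcal M(\omega)$, the control $\bar u=m\delta_{x_0}$ satisfies*

$$J(u)\ge J(\bar u)+\theta\alpha\|u-\bar u\|\qquad\forall u\in\mathcal M(\omega), \tag{5.1}$$

*and its adjoint state satisfies*

$$\bar\varphi(x_0)=-(1+\theta)\alpha. \tag{5.2}$$

*Suppose in addition that $x_0$ is isolated in $\omega$ and that $h\ge0$ is a continuous nondecreasing function violating (4.1). Then $a$ can be chosen bounded, with $\partial_ya(x,s)\le h(|s|)$.*

Thus both (1.4) and (1.5) fail at the unique global solution. For $n=3$ one may take $h(s)=s^2$ or even $h(s)=s^2/\log(e+s)$. For $n=2$ one may take $h(s)=e^{\lambda s}$ with any $\lambda>0$. Together with Theorems 3.2 and 4.1, this gives the two characterizations.

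**Corollary 5.2.** *Fix $\Omega$ and $\alpha>0$.*

(a) *The system (1.3)–(1.5) holds at all local solutions of (P), for all $a$ satisfying (A1) and all $y_d\in L^2(\Omega)$, if and only if $\omega$ is regular. The same is true if one considers only global solutions, $y_d\in C_c^\infty(\Omega)$, and nonlinearities satisfying (A3) with $\mathcal U=\mathcal M(\omega)$.*

(b) *Let $h\ge0$ be continuous and nondecreasing. The system holds at all local solutions, for all $\omega$, all $y_d\in L^2(\Omega)$, and all $a$ satisfying (A1) and $\partial_ya(x,s)\le h(|s|)$, if and only if (4.1) holds. The same is true if only bounded $a$ are considered.*

The nonlinearity in Theorem 5.1 has two main parts. The first uses thinness to make $|\bar\varphi|<\alpha$ on $\omega\setminus\{x_0\}$. The second does not appear in the adjoint equation, but absorbs a fixed fraction of any mass added at $x_0$. We prepare the construction with three lemmas and assume from now on that $x_0=0$.

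**Lemma 5.3.** *Let $\bar u\in\mathcal U$ have state $\bar y$ and adjoint state $-\psi$, and let $u\in\mathcal U$ have state $\bar y+z$. Then*

$$\begin{aligned}J(u)-J(\bar u)={}&\frac12\|z\|_{L^2(\Omega)}^2+\int_\Omega\psi\,\big[a(x,\bar y+z)-a(x,\bar y)-\partial_ya(x,\bar y)z\big]\,dx\\&-\int\psi\,d(u-\bar u)+\alpha(\|u\|-\|\bar u\|).\end{aligned}$$

*Proof.* Expand the square, and evaluate $\int(\bar y-y_d)z\,dx$ by (3.4) with $\sigma=u-\bar u-a(\cdot,\bar y+z)+a(\cdot,\bar y)$. □

**Lemma 5.4.** *Let $0\le V\in C^\infty(\Omega\setminus\{0\})$ vanish outside a compact subset of $\Omega$. There is $b\in C^\infty((\Omega\setminus\{0\})\times\mathbb R)$, convex in the second variable, such that*

$$b(x,0)=0,\qquad\partial_zb(x,0)=V(x),\qquad0\le\partial_zb(x,z)\le2V(x),$$

*and $b(x,z)=b_\infty(x)$ for $z\le-1$, with $b_\infty\in C_c^\infty(\Omega)$.*

*Proof.* Let $\{\zeta_k\}_{k\in\mathbb Z}$ be a smooth dyadic partition of unity on $\mathbb R^n\setminus\{0\}$, with $\zeta_k$ supported where $|x|$ is comparable to $2^{-k}$. Choose $c_k\in(0,1]$ with $c_k\|\zeta_kV\|_{C^k}\le2^{-k}$ for $k\ge1$, and put $\varepsilon=\sum c_k\zeta_k$. Then $0<\varepsilon\le1$, and $\varepsilon V$ extends to an element of $C_c^\infty(\Omega)$.

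Take a smooth convex $\beta$ with $\beta(0)=0$, $\beta'(0)=1$, $0\le\beta'\le2$, and $\beta'=0$ on $(-\infty,-1]$. Then $b(x,z)=\varepsilon(x)V(x)\beta(z/\varepsilon(x))$ has all the stated properties. □

**Lemma 5.5.** *If $\omega$ is thin at $0$, there is a subharmonic function $p$ in $\Omega$, smooth in $\Omega\setminus\{0\}$, such that $0<p\le e$, $p(0)=1$, and $p\le1/8$ at all points of $\omega\setminus\{0\}$ near $0$. Moreover, $\Delta p\in L^1_{\rm loc}(\Omega)$ and $G[\Delta p]\le e$.*

*Proof.* If $0$ is isolated, take $p=1$. Otherwise, take the superharmonic function in the definition of thinness and scale it so that the gap exceeds $4$. Let $\mu$ be the restriction of its Riesz measure to a small ball about $0$. Near $0$, the potential $G\mu$ differs from the scaled function by a harmonic function, so the gap is unchanged. Since $G\mu(0)<\infty$, we have $\mu(\{0\})=0$, and by shrinking the ball we achieve $G\mu(0)\le1$. Also, $G\mu>4$ on $\omega\setminus\{0\}$ near $0$.

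Let $\mu_k$ be the restriction of $\mu$ to $A_k=\{2^{-k-1}<|x|\le2^{-k}\}$. Let $\rho_k$ be its convolution with a radial mollifier of radius $\varepsilon_k<2^{-k-3}$. Then $G\rho_k$ increases to $G\mu_k$ as $\varepsilon_k$ decreases to zero. The two potentials agree at $0$ and on $\bar A_j$ for $|j-k|\ge2$.

Hence, on the compact set $\omega\cap\bar A_j$, the lower semicontinuous function $v=\sum_kG\rho_k$ depends only on $\varepsilon_{j-1},\varepsilon_j,\varepsilon_{j+1}$. It increases to $G\mu$ as these three radii decrease to zero. For large $j$, compactness shows that $v>4$ on this set once the three radii are small enough. Each $\varepsilon_k$ is subject to at most three such conditions, so all of them can be met.

The resulting $v\ge0$ is superharmonic and smooth off $0$, and $v(0)\le1$. The function $p=e^{v(0)-v}$ is subharmonic and has the required values. By the Riesz decomposition, $G[\Delta p]\le\sup p\le e$. In particular, the measure $\Delta p$ has no atom at $0$, so it is a locally integrable function. □

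*Proof of Theorem 5.1.* If no function $h$ is prescribed, take $h(s)=e^s$. Since (4.2) fails, we can fix $m>0$ such that $W=h(m\gamma/2)$ satisfies

$$\int_{B_r}W\gamma\,dx=\infty\qquad\forall r\in(0,d). \tag{5.3}$$

Put $E=\omega\setminus\{0\}$ and $g=\mathcal G(\cdot,0)$.

*Step 1. The state, the adjoint state, and the target.* Take $\zeta\in C_c^\infty(\Omega)$ equal to one near $0$, and put $\bar y=m\zeta g$. Then

$$-\Delta\bar y+a_0=m\delta_0\qquad\text{for some }a_0\in C_c^\infty(\Omega).$$

The function $q=G\bar y-G\bar y(0)$ is continuous, and it is smooth off $0$. Let $p$ be given by Lemma 5.5. Fix $r_0>0$ so small that $\bar B_{r_0}\subset\Omega$ and

$$\zeta=1,\quad g\ge\frac\gamma2,\quad|q|\le\frac\alpha8\ \text{ on }B_{r_0},\qquad p\le\frac18\ \text{ on }E\cap B_{r_0},\qquad6\int_{B_{r_0}}g\,\Delta p\,dx\le\frac1{32}.$$

Choose $\eta,\tilde\eta\in C_c^\infty(B_{r_0})$ with values in $[0,1]$, such that $\eta=1$ on $B_{r_0/2}$ and $\tilde\eta=1$ on $\operatorname{supp}\eta$. With $A=(1+\theta)\alpha$, define

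$$\Psi=\frac{1+3p}4-\frac qA,\qquad\psi=A\eta\Psi,\qquad V=\frac{3\tilde\eta\,\Delta p}{4\Psi},$$

where $\psi$ and $V$ are zero outside $B_{r_0}$. We have $\Psi(0)=1$, $\Psi\ge1/8$ on $B_{r_0}$, and $\Psi\le1/2$ on $E\cap B_{r_0}$. Hence

$$\psi\ge0,\qquad\psi(0)=(1+\theta)\alpha,\qquad\psi\ge\frac\alpha8\ \text{ on }B_{r_0/2},\qquad\psi\le\frac{3\alpha}4\ \text{ on }E. \tag{5.4}$$

Furthermore, $0\le V\le6\chi_{B_{r_0}}\Delta p$, so that

$$GV\le17\ \text{ in }\Omega,\qquad GV(0)\le\frac1{32}. \tag{5.5}$$

Put

$$y_d=(1-\eta)\bar y-A(2\nabla\eta\cdot\nabla\Psi+\Psi\Delta\eta)\in C_c^\infty(\Omega).$$

From $-\Delta\Psi=-\frac34\Delta p-\bar y/A$ we obtain

$$-\Delta\psi+V\psi=y_d-\bar y\qquad\text{in }\mathcal D'(\Omega). \tag{5.6}$$

As $\psi$ has compact support, $\psi=G[y_d-\bar y-V\psi]$ a.e. Both sides are limits of their means, so equality holds at every point.

*Step 2. The absorbing term.* Put $T=\alpha^{-1}\|\bar y-y_d\|_{L^2(\Omega)}^2+2m$. By (5.3) there are radial functions $W_k\in C_c^\infty(B_{r_0/2}\setminus\{0\})$, $k\ge1$, whose supports are disjoint and shrink to $0$, such that

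$$0\le W_k\le W,\qquad\int W_k\gamma\,dx\ge1.$$

Let $\gamma_k^-$ and $\gamma_k^+$ be the minimum and maximum of $\gamma$ on $\operatorname{supp}W_k$. Choose $T=t_1>t_2>\cdots$ tending to zero, with $t_k\gamma_k^+\max W_k\le1$ for $k\ge2$. Then choose $\beta_k\in C^\infty(\mathbb R)$, vanishing on $(-\infty,0]$, such that

$$0\le\beta_k'\le1,\qquad\beta_k\le t_k\gamma_k^+,\qquad\beta_k(z)\ge\frac z2\ \text{ for }\ \frac{t_{k+1}\gamma_k^-}4\le z\le\frac{t_k\gamma_k^+}4.$$

The function $c(x,z)=\sum_kW_k(x)\beta_k(z)$ is bounded, nonnegative, radial in $x$, and smooth for $x\ne0$. It vanishes for $z\le0$, and $0\le\partial_zc\le W$. Using the $k$th term for $t\in[t_{k+1},t_k]$, we get

$$\int_\Omega c(x,t\gamma/4)\,dx\ge\frac t8\qquad\forall t\in(0,T]. \tag{5.7}$$

*Step 3. The nonlinearity.* Let $b$ be associated with $V$ by Lemma 5.4. For $x\ne0$ set

$$a(x,s)=a_0(x)+b(x,s-\bar y(x))+c(x,s-\bar y(x)).$$

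Since $\bar y(x)\to\infty$ as $x\to0$, we have $a(x,s)=a_0(x)+b_\infty(x)$ for $s$ in any bounded set and $x$ sufficiently close to $0$. Thus $a$ extends smoothly to $\Omega\times\mathbb R$ and satisfies (A3).

We have $a(\cdot,\bar y)=a_0$ and $\partial_ya(\cdot,\bar y)=V$. So $\bar y$ is the state of $\bar u=m\delta_0$, and $T=2J(\bar u)/\alpha$. By (5.6) the adjoint state is $-\psi$, which proves (5.2).

If $0$ is isolated, then $p=1$, $V=0$, and $b=0$, so $a$ is bounded. In this case $\partial_ya(x,s)$ vanishes unless $x\in B_{r_0/2}$ and $s>\bar y(x)\ge m\gamma(|x|)/2$. For such $(x,s)$ we have $\partial_ya(x,s)\le W(x)\le h(s)$.

Now let $u\in\mathcal M(\omega)$. The function $\bar y+z$ is its state exactly when

$$z=G[u-\bar u-b(\cdot,z)-c(\cdot,z)]. \tag{5.8}$$

If $b+c$ is replaced by $T_k(b+c)$, this equation has a solution $z_k$, and $|z_k|\le G|u-\bar u|$. The nonlinear terms are bounded in modulus by $2V\,G|u-\bar u|+\sup c$, which is integrable by (5.5). Compactness of $G$ and dominated convergence give a solution of (5.8). Hence $\mathcal U=\mathcal M(\omega)$.

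*Step 4. A lower bound for the absorbed mass.* Write $u-\bar u=t\delta_0+u_E$, where $u_E$ is concentrated on $E$. With $z$ from (5.8), put

$$\ell=\|u_E\|,\qquad I=\int_\Omega c(x,z)\,dx.$$

We claim that

$$I+\ell\ge\frac t{560}\qquad\text{if }0<t\le T. \tag{5.9}$$

Suppose that (5.9) is false. By (5.8), $z=tg+G\sigma$ with $\sigma=u_E-b(\cdot,z)-c(\cdot,z)$. From (5.5),

$$\|b(\cdot,z)\|_{L^1(\Omega)}\le2\int_\Omega V\,G|u-\bar u|\,dx=2\int GV\,d|u-\bar u|\le\frac t{16}+34\ell.$$

Therefore $\|\sigma\|\le t/16+35(I+\ell)\le t/8$.

The mean of $\gamma(|x-\xi|)$ over the sphere $|x|=r$ is $\gamma(\max\{r,|\xi|\})\le\gamma(r)$. So for $r<r_0$ the mean of $G|\sigma|$ over this sphere is at most $t\gamma(r)/8$. By Chebyshev's inequality, $G|\sigma|\le t\gamma(r)/4$ on at least half of the sphere. Since $g\ge\gamma/2$, we obtain $z\ge t\gamma/4$ on at least half of almost every such sphere. As $c$ is nonnegative, radial in $x$, and nondecreasing in $z$, (5.7) gives

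$$I\ge\frac12\int_\Omega c(x,t\gamma/4)\,dx\ge\frac t{16}.$$

This contradiction proves (5.9).

*Step 5. Global optimality.* By convexity, $b(x,z)\ge V(x)z$. Also, $\|u\|-\|\bar u\|=|m+t|-m+\ell\ge t+\ell$. Lemma 5.3 and (5.4) therefore give

$$J(u)-J(\bar u)\ge\alpha\Big(\frac I8+\frac\ell4-\theta t\Big).$$

Recall that $\|u-\bar u\|=|t|+\ell$. If $t\le0$, (5.1) follows at once. If $0<t\le T$, then (5.9) yields

$$\frac I8+\frac\ell4-\theta t\ge\Big(\frac1{4480}-\theta\Big)t+\frac\ell8\ge\theta(t+\ell).$$

If $t>T$, then $J(u)\ge\alpha(t+\ell)$ and $J(\bar u)=\alpha T/2$, so $J(u)-J(\bar u)\ge\alpha(t+\ell)/2$. This proves (5.1). □

*Remark 5.6.* The nonlinearity in Theorem 5.1 depends on $x$. If $\mathcal U\ne\mathcal M(\omega)$ is allowed, the system can also fail for a convex function of $y$ alone. Let $\Omega$ be the unit disk, $\omega=\{0\}$, and $\tau=\log(1/|x|)$. Put

$$Y(\tau)=\tau+\frac1{2(\tau+2)}-\frac14,\qquad a(Y(\tau))=e^{2\tau}Y''(\tau)=\frac{e^{2\tau}}{(\tau+2)^3}\quad(\tau\ge0),$$

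and extend $a$ to $s<0$ by its tangent at $0$. Then

$$a'(Y(\tau))=\Big(2-\frac3{\tau+2}\Big)\frac{e^{2\tau}}{(\tau+2)^3\,Y'(\tau)}.$$

The first factor is positive and increasing, and the logarithmic derivative of the second is at least $2-\frac32-\frac17>0$. Thus $a\in C^1(\mathbb R)$ is increasing and convex.

The function $\bar y=Y(\tau)$ is the state of $\bar u=2\pi\delta_0$. A state $y$ of $m\delta_0$ is radial by uniqueness, and $y/\tau\to m/(2\pi)$ as $x\to0$. For $m>2\pi$ this contradicts $a(y)\in L^1(\Omega)$, so $m\delta_0\notin\mathcal U$.

The function $Q(\tau)=e^{-2\tau}a'(Y(\tau))$ satisfies $\int_0^\infty\tau Q\,d\tau<\infty$. Hence the Volterra equation

$$\Psi(\tau)=1+\int_\tau^\infty(s-\tau)Q(s)\Psi(s)\,ds$$

has a bounded solution $\Psi\ge1$, which tends to $1$ as $\tau\to\infty$. As a function of $x$ it solves $\Delta\Psi=a'(\bar y)\Psi$ in $\Omega$. Take $0\le\eta\in C_c^\infty(\Omega)$ equal to one near $0$, and put

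$$\psi=2\alpha\eta\Psi,\qquad y_d=\bar y-\Delta\psi+a'(\bar y)\psi\in L^2(\Omega).$$

Lemma 5.3 gives $J(m\delta_0)-J(\bar u)\ge\alpha(2\pi-m)$ for all $m\delta_0\in\mathcal U$. So $\bar u$ is the unique global solution, while $\bar\varphi(0)=-2\alpha$.

## 6. A discontinuous adjoint state

For $\omega=\Omega$, bounded $y_d$, and $a$ satisfying (A3), the optimal controls constructed in [5, section 6] have bounded states and continuous adjoint states. Both properties can be lost for slightly unbounded targets. Consequently Theorem 3.2 cannot be formulated in the duality between $\mathcal M(\omega)$ and $C_0(\omega)$.

**Theorem 6.1.** *Let $\omega=\Omega$ and $\alpha>0$. There exist $a$ satisfying (A3) and $y_d\in\bigcap_{q<\infty}L^q(\Omega)$ such that (P) has a unique global solution, its state is unbounded, and its adjoint state has no continuous representative.*

*Proof.* We may assume $\bar B_{r_0}\subset\Omega$. For $k\ge1$ let $r_k=2^{-k}r_0$, and let $\nu_k$ be the uniform measure of mass $1/(k\gamma(r_k))$ on the sphere $|x|=r_k$. Since $\gamma(r_k)$ grows at least linearly in $k$, the measure $\bar u=\sum_k\nu_k$ is finite. Near $0$, its potential $\bar y=G\bar u$ satisfies

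$$\bar y(x)=\sum_k\frac1k\min\Big\{1,\frac{\gamma(|x|)}{\gamma(r_k)}\Big\}+O(1).$$

For $r_{j+1}\le|x|\le r_j$ this equals $\log j+O(1)$. Hence $\bar y(x)\to\infty$ as $x\to0$, and $\bar y\in L^q(\Omega)$ for all $q<\infty$.

Choose closed balls $D_k$ in the open annuli $r_{k+1}<|x|<r_k$. There are smooth functions $p_k,\rho_k,e_k$, supported in $D_k$, with

$$0\le p_k\le1=\max p_k,\qquad-\Delta p_k=\rho_k-e_k,\qquad\rho_k\ge0,\qquad|e_k|\le1.$$

To obtain them, take the Green potential of a mollifier of radius $\varepsilon$ at the center of $D_k$, divide it by its maximum, and multiply it by a fixed cutoff function. The maximum tends to infinity as $\varepsilon\to0$, so the error $e_k$ caused by the cutoff tends to zero uniformly. Note that $\int\rho_k\,dx=\int e_k\,dx\le|D_k|$. Hence all the series below converge in $L^1(\Omega)$.

Take $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{r_0}$. Put

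$$\Psi=1-\frac12\sum_kp_k,\qquad V=\frac1{2\Psi}\sum_k\rho_k,\qquad\psi=\alpha\eta\Psi.$$

Then

$$-\Delta\psi+V\psi=\alpha\Big(\frac12\sum_ke_k-\Delta\eta\Big)=:f\in L^\infty(\Omega).$$

Let $b$ be associated with $V$ by Lemma 5.4, and set $a(x,s)=b(x,s-\bar y(x))$ and $y_d=\bar y+f$. The function $b$ vanishes for $x$ outside the balls $D_k$, and $\bar y$ is harmonic near each of them. As in Step 3 above, $a$ extends smoothly across $x=0$ and satisfies (A3).

The state of $\bar u$ is $\bar y$, and its adjoint state is $-\psi$, with the value at $0$ given by the limit of the means. We have $0\le\psi\le\alpha$ everywhere, and $\psi=\alpha$ holds $\bar u$-a.e. Since $a$ is convex in $s$, Lemma 5.3 gives, for every $u\in\mathcal U$ with state $y$,

$$J(u)-J(\bar u)\ge\frac12\|y-\bar y\|_{L^2(\Omega)}^2+\alpha\|u\|-\int\psi\,du\ge\frac12\|y-\bar y\|_{L^2(\Omega)}^2.$$

So $\bar u$ is the unique global solution. Finally, $\psi$ is continuous off $0$ and takes both values $\alpha$ and $\alpha/2$ in every punctured neighborhood of $0$. □

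## References

[1] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*, Springer, London, 2001.

[2] P. Bénilan and H. Brezis, *Nonlinear problems related to the Thomas–Fermi equation*, J. Evol. Equ., 3 (2003), pp. 673–770.

[3] H. Brezis, M. Marcus, and A. C. Ponce, *Nonlinear elliptic equations with measures revisited*, in Mathematical Aspects of Nonlinear Dispersive Equations, Ann. of Math. Stud. 163, Princeton University Press, 2007, pp. 55–109.

[4] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[5] E. Casas and K. Kunisch, *Optimal control of semilinear elliptic equations in measure spaces*, SIAM J. Control Optim., 52 (2014), pp. 339–364.

[6] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

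[7] J. B. Keller, *On solutions of $\Delta u=f(u)$*, Comm. Pure Appl. Math., 10 (1957), pp. 503–510.

[8] A. Malusa and L. Orsina, *Existence and regularity results for relaxed Dirichlet problems with measure data*, Ann. Mat. Pura Appl., 170 (1996), pp. 57–87.

[9] M. Marcus and A. C. Ponce, *Reduced limits for nonlinear equations with measures*, J. Funct. Anal., 258 (2010), pp. 2316–2372.

[10] V. H. Nhu, *Optimal control of a two-dimensional elliptic equation with exponential nonlinearity and Dirac measure data*, arXiv:2505.20852, 2025.

[11] V. H. Nhu, N. H. Son, P. Q. Sang, and T. Duy, *Generalized differentiability and second-order necessary optimality conditions for an elliptic optimal control problem with exponential nonlinearity and discrete measures*, arXiv:2605.19339, 2026.

[12] L. Orsina and A. C. Ponce, *On the nonexistence of Green's function and failure of the strong maximum principle*, J. Math. Pures Appl., 134 (2020), pp. 72–121.

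[13] R. Osserman, *On the inequality $\Delta u\ge f(u)$*, Pacific J. Math., 7 (1957), pp. 1641–1647.

[14] E. Otárola, *Semilinear optimal control with Dirac measures*, arXiv:2112.07114, 2021.

[15] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[16] A. C. Ponce and N. Wilmet, *Optimal control of nonlinear elliptic problems with sparsity*, SIAM J. Control Optim., 56 (2018), pp. 2513–2535.

[17] J. L. Vázquez, *On a semilinear equation in $\mathbb R^2$ involving bounded measures*, Proc. Roy. Soc. Edinburgh Sect. A, 95 (1983), pp. 181–202.
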